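# The Sample Complexity of Learning a Markov Process that Randomly Resets to the Past

Claude

*Autonomous unpublished manuscript*

**Abstract—** The influence graph of a Markov process with a spectral gap can be learned from $O(\log|V|)$ samples. Senthil and Chatterjee studied processes that randomly resume from their state $d$ steps earlier, and gave the bound $O(d^2+d\log|V|)$ for rare resets. We ask which depth $d$ is the most harmful. Under a spectral gap and the usual entropy condition, with a small constant reset probability, we show that the sample complexity is
$$\Theta\Big(\min\Big\{d\log|V|,\ \log|V|+\frac{\log^2|V|}{d}\Big\}\Big).$$
It peaks at $\log^{3/2}|V|$, when $d\asymp\sqrt{\log|V|}$. Their memoryless algorithm attains this rate, and no algorithm improves on it even if told the reset times. The result follows from matching bounds for estimating stationary probabilities, which are also sharp in the relaxation time and the confidence level.

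**Index Terms—** Graph learning, random resets, spectral gap, concentration.

## I. Introduction

Algorithms for learning the influence graph of a Markov process on a node set $V$ estimate $|V|^{O(1)}$ probabilities from one trajectory. Under a spectral gap, Hoeffding's inequality for Markov chains [2] makes $O(\log|V|)$ samples sufficient [3]. In the past influence model of Senthil and Chatterjee [1], the process sometimes evolves from its state $d$ steps earlier. For opinion dynamics with a vanishing reset probability, they give the bound $O(d^2+d\log|V|)$ for **PIMRecGreedy**, a variant of the greedy algorithm of [4]. Their analysis rests on a spectral gap and on an entropy drop along every edge.

This paper determines what resets cost under these two hypotheses. The cost is not monotone in $d$, and at intermediate depths a logarithmic number of samples is not enough.

The reason is that resets arrange the samples in a family tree. A spectral gap allows a state of probability $e^{-O(k)}$ to freeze a node for $k$ generations, so in a large network some node is frozen for about $\log|V|$ generations. On a path, this spoils $\log|V|$ samples. In the family tree, $k$ generations hold about $k^{3/2}$ samples, and these fill an interval of time when $d\asymp\sqrt k$.

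The reset process is a mixture transition distribution model [5]. The mixing of its one-time marginals is studied in [6], and family trees of this kind appear in [7]. Gaussian concentration is known for chains with long memory [8] and for tree-indexed chains [9], [10] under conditions that are uniform over all states. A spectral gap does not imply such conditions. Variances of averages on trees are studied in [11]. To our knowledge, no matching bounds for reset processes under a spectral gap were known.

Our upper bound adapts Rao's moment method [12] to trees and uses Reimer's inequality [13]. Our hard network is a parallel version of the East model [14].

Section II describes the model and Section III the learning problem. Section IV states the theorems, and Section V identifies the worst depth. The theorems are proved in the Appendix.

## II. The Reset Model

### A. Modeling

Let $P$ be a Markov kernel on a countable set, with stationary law $\pi$. Fix an integer $d\ge1$ and $p\in(0,1)$, and put $q=1-p$. The reset indicators $\xi_t$, $t\in\mathbb Z$, are independent $\mathrm{Ber}(q)$ variables. The *parent* of $t$ is
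$$\sigma(t)=t-1-d\,\xi_t .$$
Given the resets, each state $Y(t)$ has law $\pi$ and is drawn from $P(Y(\sigma(t)),\cdot)$ with fresh randomness. To generate finitely many related states, draw their last common ancestor from $\pi$ and apply $P$ along the descending edges. Unrelated states are independent. This is the stationary form of the model in [1], with a general kernel.

### B. Some Mathematical Structures

The edges $\{t,\sigma(t)\}$ form a forest on $\mathbb Z$. Distances, balls and diameters refer to this forest. The *lineage* of $t$ is $t,\sigma(t),\sigma^2(t),\dots$. We number the generations of each tree so that a child's number is one more than its parent's.

On a state space $\chi^V$ with $\chi$ finite, $P$ has *influence graph* $G$ if nodes update independently, each node $v$ using only its own value and those of its in-neighbors $\mathcal N_v$. As in [1], $H(v_+|v,Q)$ is the entropy of the next value of $v$ given the current values of $\{v\}\cup Q$, under the law $\pi(x)P(x,y)$. Logarithms are natural.

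### C. Folding the Time Axis

We observe $Y(t)$ for $t\in[T]=\{1,\dots,T\}$. Fold this window into $h$ rows of length $b$, where
$$b=\min\{T,d\},\qquad h=T/b .$$
In $k$ generations a lineage descends about $qk$ rows and wanders sideways by about $\sqrt k$. For a relaxation time $\tau\ge1$, the numbers of correlation lengths in the two directions are therefore
$$M=\max\{1,h/\tau\},\qquad B=\max\{1,b/\sqrt\tau\}.$$

## III. The Learning Problem

Put $\lambda=e^{-1/\tau}$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$.

**Assumption 1.** $\|Pf\|\le\lambda\|f\|$ whenever $\pi f=0$.

**Assumption 2.** For all $v$, $u\in\mathcal N_v$ and $Q\subset V\setminus\{u,v\}$,
$$H(v_+|v,Q)-H(v_+|v,Q,u)>\kappa .$$

These are the properties appearing in Lemmas 4 and 1 of [1]. We consider two tasks, each with error probability $\gamma\le1/20$. The first is to estimate $\pi f_1,\dots,\pi f_m$, for given $[0,1]$-valued functions, all to within $\varepsilon$. The second is to recover $G$, and for it we set $m=|V|$. Define
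$$g=\log\frac1\gamma,\qquad \ell=\log\frac m\gamma,\qquad N=M+\min\Big\{B\sqrt M,\ \frac{B^2}{g}\Big\}.$$

## IV. Samples Needed to Recover the Influence Graph

Both tasks become possible when $N$ reaches order $\ell$.

**Theorem 1.** *Fix $p\in(0,1)$ and $\varepsilon\in(0,2/5]$. There are $c,C>0$, depending only on $p$ and $\varepsilon$, such that the following hold for all $T,d,\tau,m,\gamma$.*

*(a) If $N\ge C\ell$ and Assumption 1 holds, then with probability at least $1-\gamma$ all $m$ empirical averages are within $\varepsilon$ of their means. The same holds for functions of the pair $(Y(\sigma(t)),Y(t))$.*

*(b) If $N\le c\ell$, there are $m$ functions and a family of kernels satisfying Assumption 1 such that every estimator fails with probability greater than $\gamma$ on some member. This holds even if the estimator knows all the resets.*

We recall PIMRecGreedy($\kappa$), which estimates entropies from consecutive pairs $(Y(t-1),Y(t))$. For each $v$ it keeps a set of accepted neighbors, initially empty. A round starts from that set and greedily adds nodes while the estimated conditional entropy drops by more than $\kappa/2$. Only the last node added is accepted. Rounds repeat until one adds nothing.

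**Theorem 2.** *Fix $\chi$ with $|\chi|\ge2$, $\tau\ge9$ and $0<\kappa\le1/30$. There is $q_0>0$ such that for each $q\in(0,q_0]$ there are $c,C>0$, independent of $T,d,|V|,\gamma$, with the following properties.*

*(a) If $N\ge C\ell$, PIMRecGreedy recovers $G$ with probability at least $1-\gamma$, for every kernel satisfying Assumptions 1 and 2.*

*(b) If $N\le c\ell$ and $\gamma\ge1/|V|$, every algorithm fails with probability greater than $\gamma$ on some such kernel, even if it knows all the resets. The kernel can be taken binary, with $G$ a disjoint union of directed paths.*

The constants above depend on $p$. The next bound does not. It also covers the reset-free initial stretch and the vanishing reset probability of [1].

**Proposition 1.** *Fix any pattern of resets. Under Assumption 1, the empirical average of a $[0,1]$-valued function of $Y(t)$, or of $(Y(\sigma(t)),Y(t))$, misses its mean by $\varepsilon$ or more with probability at most*
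$$2\exp\big(-c_0\,\varepsilon^2\max\{T/d,\sqrt T\}/\tau\big),$$
*where $c_0>0$ is absolute.*

Thus the estimation step that costs $O(d^2+d\log|V|)$ samples in [1] needs only $O(\min\{d\log|V|,\log^2|V|\})$.

## V. The Worst Reset Depth

**Corollary 1.** *In Theorem 2, for fixed $\gamma$ and large $|V|$, the sample complexity has the following order.*

| Reset depth | Samples |
|---|---|
| $d\le\sqrt{\log\lvert V\rvert}$ | $d\log\lvert V\rvert$ |
| $\sqrt{\log\lvert V\rvert}\le d\le\log\lvert V\rvert$ | $\log^2\lvert V\rvert/d$ |
| $d\ge\log\lvert V\rvert$ | $\log\lvert V\rvert$ |

*Proof.* If $B^2\le B\sqrt M$, then $B\sqrt M\le M$. Hence $N\asymp M+B\sqrt M\asymp h+b\sqrt h$. This has order $T$ for $T\le d$, and order $T/d+\sqrt{Td}$ for $T\ge d$. Now solve $N\asymp\log|V|$. ∎

**Corollary 2.** *In Theorem 1, once $\ell$ exceeds a constant, the number of samples needed at the worst depth is $\Theta\big((\tau\ell)^{3/2}\sqrt g\big)$.*

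*Proof.* Let $T\ge C'(\tau\ell)^{3/2}\sqrt g$, so that $MB\ge C'\ell^{3/2}\sqrt g$. For large $C'$, either $M\ge C\ell$, or both $B\sqrt M$ and $B^2/g$ exceed $C\ell$. Conversely, take $d=\lceil\eta\sqrt{\tau\ell g}\rceil$ and $T\le\eta\tau\ell d$. Then $N\le3+3\eta\ell\le c\ell$ for small $\eta$ and large $\ell$. ∎

In particular, a single probability can require order $\tau^{3/2}\log^2(1/\gamma)$ samples. Without resets, order $\tau\log(1/\gamma)$ suffices [2].

## VI. Conclusion

Under a spectral gap and an entropy condition, PIMRecGreedy is sample-optimal up to constants at every reset depth, for small constant reset probabilities. The hardest depth has order $\sqrt{\log|V|}$. The lower bounds concern the whole class defined by these assumptions. They do not apply to the particular linear opinion dynamics of [1], whose extra structure may help. We have not determined the sharp dependence on $p$ or $\varepsilon$.

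## Appendix

The upper bounds have three steps. Lemma 1 proves Hoeffding's inequality on any set of times that grows linearly in the forest metric. Lemma 2 bounds the size of balls. Lemma 3 obtains linear growth by discarding few samples. For the lower bounds, Lemmas 4–6 cover the window by the descendants of a few ancestors, whose states are then frozen.

In Lemmas 2–6, constants $c,C$ may depend on $p$ and may change between lines.

### A. Upper Bounds

**Lemma 1.** *Fix the resets. Suppose that $\|P^kf\|\le3\lambda^k\|f\|$ for all $k\ge1$ and all mean-zero $f$. Let $A\subset[T]$ have at most $D(\tau+R)$ points in every ball of radius $R\ge0$. If $|f|\le1$ and $\pi f=0$, then $S=\sum_{t\in A}f(Y(t))$ satisfies*
$$\mathbf P(|S|\ge\varepsilon T)\le2\exp\big(-c_1\varepsilon^2T/(D\tau)\big),$$
*where $c_1>0$ is absolute.*

*Proof.* Fix an even $r$ and $t_1,\dots,t_r\in A$. Keep these vertices and their pairwise last common ancestors, and join each kept vertex to its nearest kept strict ancestor. This reduced forest has fewer than $2r$ edges, each with a length $k\ge1$.

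With respect to independent copies of $\pi$, the kept states have density $\prod_{\text{edges}}(1+e_k)$, where
$$e_k(x,y)=P^k(x,y)/\pi(y)-1 .$$
In either variable, $e_k$ has integral zero and absolute integral at most $2$. As an operator on $L^2(\pi)$, in either direction, it has norm at most $3\lambda^k$.

Expand $\mathbb E\prod_if(Y(t_i))$ over the set $J$ of edges that receive $e_k$. A term vanishes if a vertex of $J$-degree one carries no index $i$, or if a vertex of $J$-degree zero carries exactly one. In every other term, the components of $J$ partition $[r]$ into blocks of size at least two.

In each component choose a longest path. Integrate out the side branches from their leaves inward, at a cost of at most $2$ per edge in supremum norm. What remains is a product of bounded multiplication operators and the operators $e_k$ along the path. The component therefore contributes at most $3^{\#\text{edges}}\lambda^{\operatorname{diam}}$, where the diameter is that of the times in its block. Since $\sum_J3^{|J|}\le16^r$,
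$$\mathbb ES^r\le16^r\sum_{\mathcal P}\prod_{I\in\mathcal P}m_{|I|},\qquad m_k=\sum_{t_1,\dots,t_k\in A}\lambda^{\operatorname{diam}\{t_1,\dots,t_k\}} .$$
Here $\mathcal P$ ranges over partitions of $[r]$ without singletons.

Let $Z$ be a standard exponential variable, so that $\mathbf P(\tau Z\ge j)=\lambda^j$, and put $a=D\tau$. Then
$$m_k\le\sum_{t\in A}\mathbb E\,|A\cap\mathrm{Ball}(t,\tau Z)|^{k-1}\le Ta^{k-1}\,\mathbb E(1+Z)^{k-1}\le eT(k-1)!\,a^{k-1}.$$
For $0<z\le1/(2a)$, the exponential formula for set partitions gives
$$\mathbb ES^r\le16^rr!\,z^{-r}\exp\Big(\sum_{k\ge2}\frac{m_kz^k}{k!}\Big)\le(16r/z)^r\exp(eTaz^2).$$
If $r\le T/a$, take $z=\frac12\sqrt{r/(Ta)}$ to get $(\mathbb ES^r)^{1/r}\le64\sqrt{rTa}$. For larger $r$, the same bound follows from $|S|\le T$. Summing the exponential series gives $\mathbb E\exp(c_1S^2/(Ta))\le2$, and Markov's inequality finishes the proof. ∎

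The pairs $(Y(\sigma(t)),Y(t))$ form a reset process on the same forest. Its $k$-step operator sends $f$ to $P^{k-1}\bar f$, where $\bar f(y)=\sum_zP(y,z)f(y,z)$. Under Assumption 1, its norm on mean-zero functions is at most $\lambda^{k-1}\le3\lambda^k$. So Lemma 1 applies to pairs as well.

*Proof of Proposition 1.* A ball of radius $R$ about $t$ lies within $R(d+1)$ time steps of $t$, so $D=4d$ is admissible for $A=[T]$. Its points also have the form $t+n+dj$ with $|n|,|j|\le R$. Hence it contains at most $\min\{T,(2R+1)^2\}\le(2R+1)\sqrt T$ points of $[T]$, so $D=2\sqrt T$ is admissible too. ∎

We next lift the forest to the plane. Fix a base time $t$. Give the point $(n,j)\in\mathbb Z^2$ the *level* $n$, the *height* $j-qn$ and the *label* $s=t+n+dj$. Draw an arrow from it to $(n-1,j-\xi_s)$, whose label is $\sigma(s)$.

Paths of arrows can merge but cannot cross. Labels strictly decrease along a path, so each single path reads independent indicators. Its height has centered increments $q-\xi_s$, and Hoeffding's maximal inequality gives
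$$\mathbf P(\text{the height moves by at least }x\text{ within }L\text{ steps})\le2e^{-2x^2/L}.\tag{1}$$
Different paths may be dependent. We combine them only through union bounds.

**Lemma 2.** *Let $\beta(t,R)=|[T]\cap\mathrm{Ball}(t,R)|$. For $R\ge1$ and $u>0$,*
$$\mathbf P(\beta(t,R)\ge u)\le C\exp\Big(-\frac{c\,u^2}{R\min\{R,h\}^2}\Big).$$

*Proof.* We may assume that $R$ is an integer. Lift the forest path from $t$ to any point of the ball, starting at $(0,0)$. It ends at a level in $[-R,R]$, and the arrow path from its endpoint joins that of $(0,0)$ by level $-R$.

Let $x\ge1$. Start two barrier paths at level $R$, with heights in $[2x,2x+1)$ and $(-2x-1,-2x]$. Except with probability $6e^{-x^2/R}$, both barriers and the path of $(0,0)$ move by less than $x$ down to level $-R$. The three are then distinct at that level. Since paths cannot cross, the lifted ball lies between the barriers, at heights in $[-w,w]$ with $w=4x$.

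This region has at most $CRw$ points. It also has at most $Chw$ labels in $[T]$. For $w>b$, this holds because $T=hb$. For $w\le b$, note that a point of height $y$ has label $t+j(d+1/q)-y/q$. So $j$ lies in an interval of length at most $h+2/q$, and each $j$ allows at most $2w/q+1$ levels.

Thus $\mathbf P(\beta(t,R)>Cx\min\{R,h\})\le6e^{-x^2/R}$. This is trivial for $x<1$, and the lemma follows. ∎

Reimer's inequality [13] concerns events determined by finitely many independent bits. The probability that several such events are forced by pairwise disjoint sets of bits is at most the product of their probabilities. The case of two events is the published statement, and the general case follows by induction.

**Lemma 3.** *For each $\varepsilon>0$ there is $y_0$ such that the following holds. Put $K=\max\{h,\tau\}$ and suppose $y:=D\sqrt K/h\ge y_0$. Then there is a set $A\subset[T]$, determined by the resets, with at most $2D(\tau+R)$ points in every ball of radius $R$, and*
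$$\mathbf P(T-|A|>\varepsilon T/2)\le\exp(-c\,\varepsilon Db/h).$$

*Proof.* Give a finite subtree $U$ the score
$$|U\cap[T]|-D(\tau+\operatorname{diam}U).$$
Only finitely many subtrees have nonnegative score. Choose a vertex-disjoint family of maximal total score, breaking ties by a fixed rule. Each member has nonnegative score. Let $A$ consist of the points of $[T]$ in no member.

Merge a ball of radius $R$ with all the members it meets. The diameter of the union is at most $2R$ plus the sum of their diameters. By maximality, the ball has at most $D(\tau+2R)$ points of $A$.

It remains to bound $X=T-|A|$. For $i\ge0$, put $R_i=2^i\tau$. Say that a member has class $i$ if $DR_i\le|U\cap[T]|<2DR_i$, and let $\nu_i$ count these members. Every member has a class, and a member of class $i$ has diameter less than $2R_i$. The indicators on its vertices therefore force $\beta(t,2R_i)\ge DR_i$ for each $t\in U\cap[T]$.

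By Lemma 2, this event has probability at most
$$p_i=C\exp(-c_2y^2w_i),\qquad w_i=\max\{R_i/K,\ K/R_i\}.$$
Here we used that $K=h$ if $h\ge\tau$, and that $R_i\ge K$ otherwise.

For each $i$, choose $k_i$ distinct members of class $i$ in order, and one point of $[T]$ from each. The corresponding events are forced by disjoint sets of indicators. Summing Reimer's inequality over all tuples of points gives
$$\mathbb E\prod_i k_i!\binom{\nu_i}{k_i}(DR_i)^{k_i}\le\prod_i(Tp_i)^{k_i}.$$
For $\theta>0$, put $z_i=e^{2\theta DR_i}-1$. The binomial theorem now yields
$$\mathbb Ee^{\theta X}\le\mathbb E\prod_i(1+z_i)^{\nu_i}\le\exp\Big(\sum_i\frac{Tp_iz_i}{DR_i}\Big)\le\exp\Big(2\theta T\sum_ip_ie^{2\theta DR_i}\Big).$$
Take $\theta=c_2y^2/(4DK)$. The last sum is at most $2C\sum_{j\ge0}\exp(-c_2y^22^{j-1})$, which is below $\varepsilon/8$ for large $y_0$. Hence $\mathbf P(X>\varepsilon T/2)\le e^{-\theta\varepsilon T/4}$. Finally, $\theta T=c_2Db/(4h)$. ∎

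*Proof of Theorem 1(a).* If $M\ge C\ell/2$, then $M=T/(d\tau)$. Proposition 1 and a union bound suffice.

Otherwise $B\sqrt M\ge C\ell/2$ and $B^2\ge C\ell g/2$, and in particular $B=b/\sqrt\tau$. Put $D=\eta T/(\tau\ell)$ for a small $\eta=\eta(\varepsilon)$. Then
$$D\sqrt K/h=\eta B\sqrt M/\ell,\qquad Db/h=\eta B^2/\ell .$$
For large $C$, Lemma 3 discards at most $\varepsilon T/2$ samples, except with probability $\gamma/2$. The same set $A$ serves all $m$ functions. Given the resets, Lemma 1 bounds each centered sum over $A$ by $\varepsilon T/2$, except with probability
$$2\exp\big(-c_1\varepsilon^2\ell/(8\eta)\big)\le\gamma/(2m).$$
A union bound completes the proof. ∎

*Proof of Theorem 2(a).* We first recall why the algorithm is correct [4], [1]. Suppose every estimated conditional entropy with $|Q|\le1+3\log|\chi|/\kappa$ has error below $\kappa/4$.

Assumption 2 gives $|\mathcal N_v|\le\log|\chi|/\kappa$, and a round adds at most $2\log|\chi|/\kappa$ nodes. So a round that starts from true neighbors uses only such sets $Q$. It cannot stop while a neighbor is missing, and it adds nothing once all neighbors are present. Its last addition is therefore a new neighbor, and the algorithm ends with $\mathcal N_v$.

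By continuity of entropy, it suffices to estimate $|V|^{O(1)}$ probabilities of the pair law to within $4\varepsilon$, for some $\varepsilon=\varepsilon(\kappa,\chi)$. Set $q_0=\varepsilon$. By Theorem 1(a), the frequencies of the parent–child pairs are accurate to $\varepsilon$, except with probability $\gamma/2$.

The frequencies of consecutive pairs differ from these by at most $(1+\sum_{t\in[T]}\xi_t)/(T-1)$. Since $2T\ge N\ge C\ell$, Hoeffding's inequality bounds this by $3\varepsilon$, except with probability $\gamma/2$. ∎

### B. Lower Bounds

A *cover* is a finite list of pairs $(v_i,k_i)$ such that every $t\in[T]$ satisfies $\sigma^k(t)=v_i$ for some $i$ and some $0\le k\le k_i$. Let $\Gamma$ be the least value of $\sum_i(k_i+\tau)$ over all covers. It depends only on the resets.

**Lemma 4.** $\mathbb E\,\Gamma\le C\tau(M+B\sqrt M)$.

*Proof.* We first show that
$$\mathbf P(\operatorname{dist}(s,s+1)>2k+1)\le C/\sqrt k.\tag{2}$$
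The parent of $s+1$ is $s$ or $s-d$. Explore the lineages of $s$ and $s-d$ by always advancing the later one. Until their first common point they read distinct indicators, so they can be coupled with two independent lineages. After equally many steps, the difference of these independent lineages is $d$ times a lazy simple symmetric random walk started at $1$. This walk avoids $0$ for $k$ steps with probability at most $C/\sqrt k$, which proves (2).

Put $K=M\tau$, $R=\lceil2K/q\rceil$ and $I=[\min\{T,d+1\}]$. A lineage from $[T]$ has visited $I$ by the time it has made at least $h$ resets. By Chernoff's bound, it misses $I$ for $R$ steps with probability at most $e^{-K/4}$. Cover each such point $t$ by $(t,0)$. The expected cost is at most
$$T\tau e^{-K/4}\le bK^2e^{-K/4}\le Cb .$$

Let $\mathcal S=\{\sigma^k(s):s\in I,\ 1\le k\le R\}$. Comparing the contributions of consecutive points of $I$ gives
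$$|\mathcal S|\le R+\sum_{s,\,s+1\in I}\min\{R,\operatorname{dist}(s,s+1)\}.$$
So $\mathbb E|\mathcal S|\le C(K+b\sqrt K)$ by (2).

Some residue class of generations modulo $R$ contains at most $|\mathcal S|/R$ points $v$ of $\mathcal S$. Every $s\in I$ has one of them as an ancestor within $R$ steps. The pairs $(v,2R)$ therefore cover the remaining points, at a cost of at most $3|\mathcal S|$. Finally, $K+b\sqrt K\le\tau(M+B\sqrt M)$. ∎

A rare pattern of resets can give a cheaper cover. We bias one lineage so that it sweeps across all the others.

**Lemma 5.** *Let $R\ge(h+2b)/q$ be an integer. With probability at least $\exp(-C(1+b^2/R))$, all points of $[T]$ have a common ancestor within $CR$ generations.*

*Proof.* Use the base time $1$. Lift $t\in[T]$ to the point with $j=\lfloor(t-1)/(d+1/q)\rfloor$ and $n=t-1-dj$. Its height lies in $[-2b,0]$ and its level in $[0,R]$. Put
$$x=\max\{2b,\sqrt R\}\le R,\qquad k_0=\lceil15/p\rceil,\qquad L=k_0^2R,\qquad X=k_0x\ge\sqrt L .$$

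Start barriers at level $R$, with heights in $[3X,3X+1)$ and $(-3X-1,-3X]$. By (1), both move by less than $2X$ down to level $-L$, except with probability $4e^{-4}$. All paths from the lifted window then stay at heights in $(-6X,6X)$.

Start one more path, the sweeper, at level $0$ and at a height in $[6X,6X+1)$. Drive it for $L$ steps by fresh $\mathrm{Ber}(q+\theta)$ variables, where $\theta=15X/L\le p$. Its mean displacement is $-15X$, so it ends below $-6X$ except with probability $e^{-8}$.

The height difference between two paths is an integer that changes by at most one per step. Hence, with probability at least $1/2$, the sweeper meets every path from the lifted window.

Overwrite $\xi$ along the sweeper by the fresh variables, and call the result $\xi'$. A lineage of $\xi'$ follows $\xi$ until it first reaches a label of the sweeper, and then follows the sweeper. So with probability at least $1/2$, the sequence $\xi'$ lies in the event $E$ that $[T]$ has a common ancestor within $R+2L$ generations.

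The laws of $\xi'$ and $\xi$ differ only in the first $L$ indicators read by one lineage. Their relative entropy is therefore at most
$$L\theta^2/(pq)=225x^2/(pqR).$$
By data processing, it is at least $\frac12\log(1/\mathbf P(E))-\log2$. ∎

**Lemma 6.** *For every $\eta>0$ there is $c>0$ such that $N\le c\ell$ implies $\mathbf P(\Gamma\le\eta\tau\ell)>4\gamma^{3/4}$.*

*Proof.* If $M+B\sqrt M$ is a sufficiently small multiple of $\ell$, Lemma 4 and Markov's inequality give probability at least $1/2>4\gamma^{3/4}$. This settles the case $N=M+B\sqrt M$. It also settles the case $g\le g_0$ for any constant $g_0$, since then $B\sqrt M\le g_0(M+B^2/g)$.

It remains to treat $M+B^2/g\le c\ell$ with $g>g_0$. Apply Lemma 5 with $R=\lceil C'(\tau M+b+b^2/g)\rceil$. For large $C'$ and $g_0$, its event has probability at least $e^{-C}\gamma^{1/4}>4\gamma^{3/4}$. On that event,
$$\Gamma\le C''\tau(M+B+B^2/g)\le C''\tau(c+\sqrt c)\,\ell,$$
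because $B^2\le c\ell g\le c\ell^2$. ∎

Both lower bounds use the following testing argument. Suppose that, given the resets, the data consist of $m'$ independent parts, and that the law of part $i$ depends on an unknown bit $\omega_i$. Suppose the two possible laws of each part dominate a common measure of mass $\delta$.

Give the bits independent uniform priors, and write each law as a mixture containing this common measure. Some part is drawn from the common measure with probability
$$1-(1-\delta)^{m'}\ge\tfrac12\min\{1,m'\delta\}.$$
In that case, any estimate of $\omega$ is wrong with probability at least $1/2$.

Now assume that
$$m'\ge m^{1/4},\qquad\text{and}\qquad\delta\ge e^{-\ell/4}\ \text{ whenever }\ \Gamma\le\eta\tau\ell.\tag{3}$$
Then $m'\delta\ge\gamma^{1/4}$ on the event of Lemma 6. So if $N\le c\ell$, every estimate of $\omega$ fails with probability greater than $4\gamma^{3/4}\cdot\gamma^{1/4}/4=\gamma$ for some $\omega$.

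We also use that Assumption 1 is preserved under products of kernels.

*Proof of Theorem 1(b).* Take the standard countdown chain on $\{0,1,\dots\}$, with $\pi(k)=(1-\lambda^2)\lambda^{2k}$. It moves from $k\ge1$ to $k-1$, and from $0$ to a fresh draw from $\pi$. For mean-zero $f$, we have $Pf(0)=0$ and $Pf(k)=f(k-1)$. Hence $\|Pf\|=\lambda\|f\|$.

Use $m'=m$ parts. Part $i$ consists of a counter together with the bit $f_i=\omega_i\mathbf 1\{\text{counter}<\tau\}$. Its mean is $0$ if $\omega_i=0$, and at least $1-e^{-2}>2\varepsilon$ otherwise. Accurate estimates therefore determine $\omega$.

Fix an optimal cover. If a counter is at least $k_j+\lceil\tau\rceil$ at every $v_j$, its bit vanishes throughout $[T]$. The data of that part are then the same under both hypotheses.

To bound the probability of this event, work on the finite forest spanned by the $v_j$, ordered by generation. Condition on the required events for $v_1,\dots,v_{j-1}$, and on the locations of all zeros in generations before that of $v_j$. This identifies the draw being counted down at $v_j$ and imposes only a lower bound on it. By memorylessness, the event for $v_j$ has conditional probability at least $\lambda^{2(k_j+\lceil\tau\rceil)}$.

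Thus $\delta\ge e^{-4\Gamma/\tau}$, and (3) holds with $\eta=1/16$. ∎

**Example 1 (a hard network).** Take binary nodes $x_1,\dots,x_n$ and put $x_{n+1}=0$. All nodes update simultaneously. Node $k$ keeps its value if $x_{k+1}=1$, and is redrawn from $\mathrm{Ber}(1/8)$ otherwise. The influence graph is a directed path.

Let $\pi=\mathrm{Ber}(1/8)^{\otimes n}$. Let $E_k$ average over $x_k$, and $E_{>k}$ over all later coordinates. The operators $Q_k=(1-x_{k+1})(I-E_k)$ are orthogonal projections, and $Q_k$ commutes with $Q_j$ when $|j-k|\ge2$. Updating nodes in the order $1,\dots,n$ has the same effect as updating them simultaneously. Hence
$$P=(I-Q_1)\cdots(I-Q_n),$$
and $\pi$ is stationary.

Write $h_2$ for the binary entropy. Because $\pi$ is a product measure, every entropy drop in Assumption 2 equals
$$\tfrac78h_2(\tfrac7{64})+\tfrac18h_2(\tfrac{15}{64})-\tfrac78h_2(\tfrac18)>\tfrac1{30}.$$

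For Assumption 1, we combine a perturbative Poincaré argument, as in [15], with the proof of the detectability lemma [16]. For mean-zero $f$, we have $\|f\|^2=\sum_k\|E_{>k}(I-E_k)f\|^2$. Splitting according to $x_{k+1}$ and applying Cauchy–Schwarz gives
$$\|E_{>k}(I-E_k)f\|\le\|Q_kf\|+8^{-1/2}\|E_{>k+1}(I-E_k)f\| .$$
Each coefficient of $f$ in the product orthonormal basis occurs in at most two of the last norms. By the triangle inequality in $\ell^2$,
$$\|f\|\le\Big(\sum_k\|Q_kf\|^2\Big)^{1/2}+\tfrac12\|f\|.\tag{4}$$

Now put $f_{n+1}=f$ and $f_k=(I-Q_k)f_{k+1}$, so that $f_1=Pf$ and $Q_kf_k=0$. For $k\ge2$, commutation gives
$$\|Q_kPf\|\le\|Q_kf_{k-1}\|\le\|f_{k-1}-f_k\| .$$
Apply (4) to $Pf$ and use Pythagoras' theorem:
$$\tfrac14\|Pf\|^2\le\sum_{k=2}^n\|f_{k-1}-f_k\|^2\le\|f\|^2-\|Pf\|^2 .$$
Therefore $\|Pf\|\le\sqrt{4/5}\,\|f\|\le e^{-1/9}\|f\|$, for every $n$.

*Proof of Theorem 2(b).* Each part consists of two paths from Example 1, with $n=\lceil\ell\rceil$, and one extra node $z$. The bit $\omega_i$ selects the path whose end node $x_1$ influences $z$, by the same rule. Either choice gives two disjoint directed paths, so both assumptions hold.

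Since $1/c\le\ell\le2\log|V|$, for small $c$ there is room for $m'\ge|V|^{1/4}$ parts. Leftover nodes are isolated.

Suppose $\Gamma\le\ell/17$, and fix an optimal cover, so that every $k_j\le n$. Consider the event that, at every $v_j$, the node $z$ and the nodes $x_1,\dots,x_{k_j}$ of both paths equal $1$. An initial block of ones loses at most one node per generation. So on this event $z=1$ throughout $[T]$, whichever path influences it.

Work on the finite forest spanned by $[T]$ and the $v_j$. Given all values of its upstream nodes, a node is constant on certain connected pieces of this forest, with independent $\mathrm{Ber}(1/8)$ values. It therefore equals $1$ at any $s$ prescribed times with conditional probability at least $8^{-s}$.

Apply this along each path, starting upstream, and finally to $z$. The law of the two paths does not depend on $\omega_i$, and the bound for $z$ holds given all their values. Hence the two laws of the part dominate a common measure of mass
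$$\delta\ge8^{-\sum_j(2k_j+1)}\ge8^{-2\Gamma}\ge e^{-\ell/4}.$$
So (3) holds with $\eta=1/(17\tau)$. Since $G$ determines $\omega$, the theorem follows. ∎
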